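\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\nnz}{\textup{nnz}}
\newcommand{\Tr}{\textup{Tr}}
\newcommand{\poly}{\textup{poly}}
\newcommand{\val}{\textup{val}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}

\title{Mixed Positive Semidefinite Programming on Graphs:\\ Two-Sided, Width-Independent, and Almost-Linear}
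\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an almost-linear time approximation scheme for the mixed packing and covering semidefinite program
\[
\min \mu \quad\text{subject to}\quad \sum_i x_iP_i\preceq \mu A,\qquad \sum_i x_iC_i\succeq B,\qquad x\ge 0,
\]
whenever the matrices on the larger side of each inequality, namely $A$ and the $C_i$, are symmetric and diagonally dominant (SDD). The $P_i$ and $B$ are arbitrary positive semidefinite matrices, and no two input matrices need commute. On inputs with $N$ polynomially bounded nonzero entries, a $(1+\eps)$-approximation takes $N^{1+o(1)}\poly(\eps^{-1})$ time, with no polynomial dependence on width.

Up to the factor $N^{o(1)}$, this establishes the total work bound for SDD covering matrices that Jambulapati, Lee, Li, Padmanabhan and Tian announced and later retracted. It also finds a near-optimal reweighting of any graph as a preconditioner for any other in almost-linear time; the previous near-linear time method pays the square of the optimal condition number.

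The retracted analysis failed because matrix exponential prices are not monotone. We replace them with sums of prices of small static markets, rebuilt on a dyadic schedule, and use these markets to supply the capacities of a dynamic cut data structure. This gives a crude solver for rank-one $B$, which we boost to full accuracy and arbitrary rank.
\end{abstract}

\section{Introduction}

Positivity makes linear programs much easier to approximate. Any mixture of packing and covering constraints can be satisfied to within a factor $1+\eps$ in nearly-linear time \cite{Young01,MRWZ16}. These algorithms are \emph{width-independent}: the magnitudes of the coefficients enter the runtime at most logarithmically. A long line of work has sought the same guarantee for semidefinite programs (SDPs).

\paragraph{Mixed positive semidefinite programs.}
Given positive semidefinite (PSD) matrices $A,P_1,\dots,P_d$ of order $n_p$ and $B,C_1,\dots,C_d$ of order $n_c$, the problem is to approximate
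\begin{equation}\label{eq:main}
\mu^\star:=\min \mu \quad\text{subject to}\quad \sum_{i\in[d]} x_iP_i\preceq \mu A,\quad \sum_{i\in[d]} x_iC_i\succeq B,\quad x\ge 0 .
\end{equation}
Width-independent solvers exist for pure packing, the case $n_c=1$ \cite{JY11,PTZ16,ALO16,JLT20}. A solver for the mixed problem was announced in \cite{JLL+20}, but its authors later found an error in the iteration bound. The problem is posed again, in the form \eqref{eq:main}, in \cite{JLM+23}.

\paragraph{Diagonally dominant instances.}
As \cite{JLL+20} observes, approximating \eqref{eq:main} is at least as hard as testing a PSD matrix for singularity. Runtimes close to the input sparsity can therefore be expected only under structural assumptions. A principal family for which that paper claimed nearly-linear work has arbitrary packing matrices and symmetric diagonally dominant (SDD) covering matrices, such as graph Laplacians. In the Laplacian case, \eqref{eq:main} asks for a weighted network that is spectrally at least as well connected as a target and also obeys a spectral upper bound.

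\paragraph{Our contribution.}
We solve this family in almost-linear time. We also allow $A$ to be any SDD matrix and $B$ to be any PSD matrix, so structure is needed only on the larger side of each inequality. Our algorithm is sequential, and we make no claim about parallel depth.

\subsection{Related work}

\paragraph{Positive linear and semidefinite programming.}
Width-independent methods originate with \cite{LN93}. For pure packing and covering linear programs, $\tO(\eps^{-1})$ iterations are now known to suffice \cite{DK26}. For mixed SDPs, the proposals \cite{JY12,JLL+20} both relied on monotonicity statements that fail for matrices. The closest result to ours is that of \cite{JLM+23}, for the case $P_i=C_i$ and $A=B$. Its runtime is nearly linear in the input size for SDD matrices, but is multiplied by $(\mu^\star)^2$. Otherwise one can use matrix multiplicative weights \cite{AK07}, which is polynomial in the width, or general SDP solvers such as \cite{SZ26}, which are far from linear time on sparse inputs.

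\paragraph{Flows and spectral network design.}
Optimizing Laplacian eigenvalues and resistances over edge weights was popularized in \cite{BDX04,GBS08}. Almost-linear time algorithms for related relaxations, aimed at graph partitioning, appear in \cite{LTW24}. Flows with edge-separable convex costs can be computed in almost-linear time \cite{CKL+22}. We use the dynamic cut data structure that \cite{BCK+24} built for a dual version of that algorithm. A matrix packing constraint is not separable over edges, so these results do not apply to \eqref{eq:main} directly.

\subsection{Technical challenges}

\paragraph{Prices are not monotone.}
The natural price of variable $i$ is $\ip{P_i}{\exp(\Phi)}$, where $\Phi=\sum_j x_jP_j$. For diagonal matrices it rises with $x$, and analyses of mixed linear programs depend on this. For general matrices it can collapse. If $\Phi=vv^\top$ with $v=(t,1)$, the bottom right entry of $\exp(\Phi)$ is at least $\exp(t^2+1)/(t^2+1)$. After adding $v'v'^\top$ with $v'=(t,-1)$, that entry is $\exp(2)$.

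\paragraph{Prices are global.}
Dynamic graph methods take $N^{1-o(1)}$ small steps. Each step can change every entry of $\exp(\Phi)$, and normalizing by $A^{-1/2}$ makes every $P_i$ dense. We can afford to recompute all prices only $N^{o(1)}$ times.

\paragraph{Sketches can be overfitted.}
A target $B$ of high rank has to be replaced by a few random vectors. Weights optimized for these vectors depend on them, so the Johnson--Lindenstrauss lemma says nothing about their quality for $B$.

\subsection{Our approach}

\paragraph{Avoiding monotonicity.}
We give each variable a budget and divide the packing constraint in an approximately proportionally fair way \cite{Kelly97}. A variable files a request whenever its budget doubles. Requests are grouped into dyadic blocks, as in the logarithmic method of Bentley and Saxe \cite{BS80}, and each block receives \emph{its own copy} of the packing constraint. Only $O(\log N)$ blocks are in use at once, so the constraint is exceeded by only that factor. Each request lies in only $O(\log N)$ blocks, so the sum of all prices ever charged is small. This sum dominates the price at every moment, which is all that monotonicity was needed for.

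\paragraph{Avoiding global computation.}
A block is processed using only its own matrices, together with a column-sparse approximate factor of $A^{-1}$. The allocations become edge capacities. We repeatedly push a vertex potential across a bottleneck cut and raise the budgets of the edges it stretches. Similar feedback appears in online mixed packing and covering \cite{ABFP13} and in congestion balancing \cite{BPS20}. The final potential is an $N^{o(1)}$-approximate dual solution for a rank-one target.

\paragraph{Avoiding overfitting.}
We boost this crude solver by steepest descent, in the spirit of \cite{Sherman13,KLOS14,Zuzic23}. To do so for an arbitrary packing constraint, we perturb its feasible set to be uniformly convex. Uniform convexity also forces weights computed from a sketch to nearly dominate the true optimum, except on variables that carry little energy. We repair those variables with fresh sketches and geometrically smaller shares of the packing constraint.

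\subsection{Discussion of width dependence}\label{ssec:model}

Let $N$ be the total number of nonzero input entries. We assume that the entries are integers of magnitude $N^{O(1)}$, as is usual for almost-linear time graph algorithms. The width $\max_i\lmax(C_i)/\lmax(P_i)$ and the value $\mu^\star$ may thus be arbitrary polynomials in $N$. We assume that no input matrix is zero, and that $A$ and $\sum_iC_i$ are nonsingular. An inequality between Laplacians on a connected graph takes this form after deleting one row and column. The matrix $B$ is used only through matrix-vector products, so $\nnz(B)$ may be replaced by the cost of one product.

We count arithmetic operations on real numbers. Linear systems and matrix exponentials are evaluated to error $N^{-c}$ for a large constant $c$, at logarithmic overhead. Every matrix we invert is polynomially conditioned, and every use of these values tolerates inverse-polynomial error, so we write them as exact.

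\subsection{Our results}

\paragraph{Main claim.} We prove the following under the conventions of Section~\ref{ssec:model}.

\begin{theorem}\label{thm:main}
Let $A,C_1,\dots,C_d$ be SDD and let $B,P_1,\dots,P_d$ be PSD. There is a randomized algorithm that, given $\eps\in(0,1)$, runs in time $N^{1+o(1)}\poly(\eps^{-1})$ and with high probability returns a feasible pair $(x,\mu)$ for \eqref{eq:main} with $\mu\le(1+\eps)\mu^\star$.
\end{theorem}

\paragraph{Specializations.}
Several constraints of either kind, including linear ones, can be combined by direct sums. The same runtime therefore applies to the following problems.
\begin{itemize}
\item \emph{The instances of \cite{JLL+20} with SDD covering matrices.} Take $A=I$ and $B=I$.
\item \emph{Optimal preconditioners.} Given SDD matrices $B,M_1,\dots,M_d$, we find $x\ge0$ with $B\preceq\sum_ix_iM_i\preceq(1+\eps)\kappa^\star B$ for the least possible $\kappa^\star$. For SDD inputs this removes the factor $(\kappa^\star)^2$ from \cite[Theorem 7]{JLM+23}. That factor is often large: preconditioning an $n$-cycle by a spanning path has $\kappa^\star=\Omega(n)$.
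\item \emph{Network design under spectral upper bounds.} We can maximize algebraic connectivity, or minimize total effective resistance (Proposition~\ref{prop:trace}), subject to any linear and semidefinite packing constraints. One such constraint is that the network be spectrally thin with respect to a second graph.
\end{itemize}

The paper is organized as follows.
\begin{itemize}
\item \textbf{Section~\ref{sec:prelims}: Preliminaries.} Notation and the results we cite.
\item \textbf{Section~\ref{sec:packing}: Packing Analysis.} Fair allocations under growing budgets.
\item \textbf{Section~\ref{sec:covering}: Covering Analysis.} The crude solver for rank-one targets.
\item \textbf{Section~\ref{sec:convergence}: Convergence Analysis.} Boosting, and the proof of Theorem~\ref{thm:main}.
\item \textbf{Section~\ref{sec:future}: Future Work.} Questions left open.
\end{itemize}

\section{Preliminaries}\label{sec:prelims}

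\subsection{Notation}

\paragraph{Vectors and matrices.}
Inequalities, products, powers and minima of vectors are entrywise. The indicator vector of $S$ is $\1_S$, and $\1$ is the all-ones vector. We write $\ip{X}{Y}=\Tr(X^\top Y)$, and $\norm{X}_p$ for the Schatten $p$-norm. A symmetric matrix $M$ is SDD if $M_{uu}\ge\sum_{v\ne u}|M_{uv}|$ for all $u$. Its quadratic form is then a nonnegative combination of at most $\nnz(M)$ terms of the types
\begin{equation}\label{eq:terms}
(y_u-y_v)^2,\qquad (y_u+y_v)^2,\qquad y_u^2 .
\end{equation}
For a potential $y$ on a graph and an edge $e=uv$, we let $\Delta_ey=y_u-y_v$.

\paragraph{Semidefinite programs.}
Let $P(x)=\sum_ix_iP_i$ and $C(x)=\sum_ix_iC_i$. For a matrix $V$ with $n_c$ rows, its \emph{energy vector} $\En(V)\in\R^d_{\ge0}$ has entries $\En_i(V)=\ip{C_iV}{V}$.

\paragraph{Approximation factor.}
The notation $\tO$ hides powers of $\log N$. ``With high probability'' means with probability $1-N^{-c}$ for any desired constant $c$. We assume $N^{-1}\le\eps\le1/10$; for smaller $\eps$, replace $N$ by $\lceil \eps^{-1}\rceil$ throughout.

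\subsection{Useful facts}

\paragraph{Matrix inequalities.}
The first fact follows from the Golden--Thompson inequality and $\exp(X)\preceq I+X+X^2$. It is the first-order form of the packing potential bound in \cite{JLL+20}.

\begin{fact}\label{fact:gt}
If $\Phi$ is symmetric and $0\preceq X\preceq\delta I$ with $\delta\le1$, then $\Tr\exp(\Phi+X)\le\Tr\exp(\Phi)+(1+\delta)\ip{X}{\exp(\Phi)}$.
\end{fact}

\begin{fact}[\cite{BCL94}]\label{fact:bcl}
For $p\ge2$, nonzero PSD $H$ and symmetric $X$,
\[\norm{H+X}_p^2\le\norm{H}_p^2+2\norm{H}_p^{2-p}\ip{H^{p-1}}{X}+(p-1)\norm{X}_p^2 .\]
For $1\le q\le2$ and scalars $a,b\ge0$, we have $\left(\frac{a^q+b^q}{2}\right)^{2/q}\ge\left(\frac{a+b}2\right)^2+(q-1)\left(\frac{a-b}2\right)^2$.
\end{fact}

\paragraph{Randomized linear algebra.}
SDD systems can be solved in nearly-linear time \cite{ST14}. By \eqref{eq:terms}, a nonsingular SDD matrix $M$ has a sparse factorization $M=W^\top W$. Hence $F_M:=M^{-1}W^\top$ satisfies $F_MF_M^\top=M^{-1}$, and $F_M$ and its transpose can be applied in nearly-linear time.

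\begin{fact}[Johnson--Lindenstrauss]\label{fact:jl}
Fix a matrix $X$. Let $Q$ have $k=O(\delta^{-2}\log N)$ columns of independent $\mathcal N(0,1/k)$ entries. With high probability, $\norm{XQ}_2^2\in(1\pm\delta)\norm{X}_2^2$.
\end{fact}

Let $0\preceq\Phi\preceq KI$. Applying a Taylor polynomial to $Q$ gives $\exp(\Phi/2)Q$ using $\poly(K,\delta^{-1},\log N)$ products with $\Phi$. For a PSD matrix $X$, summing its quadratic form over the resulting columns estimates $\ip{X}{\exp(\Phi)}$ within a factor $1\pm\delta$ \cite[Section 5.3]{JLL+20}.

\paragraph{Dynamic cuts.}
The following is the min-ratio cut data structure of \cite[Section 5]{BCK+24}, run with gradient $-r$, a constant detection threshold, and the largest permitted step.

\begin{fact}\label{fact:toggle}
There is a deterministic data structure with the following guarantees, for some $\gamma=m^{o(1)}$. It is given an $m$-edge graph with capacities $u_e\in[m^{-O(1)},m^{O(1)}]$ and a vector $r\perp\1$. It stores a vertex potential $y$, initially $0$, whose entries can be queried. It supports two further operations.
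\begin{itemize}
\item \textup{\textsc{Reinsert}} deletes an edge and inserts it with a new capacity.
\item \textup{\textsc{Toggle}} adds $\1_S/\bar u$ to $y$, for a vertex set $S$ and a number $\bar u\ge\sum_eu_e|\Delta_e\1_S|$ such that
\[\frac{\ip{r}{\1_S}}{\bar u}\ge\frac1\gamma\max_\psi\frac{\ip r\psi}{\sum_eu_e|\Delta_e\psi|}.\]
It then reports a set of edges. This set includes every $e$ for which $u_e\Delta_ey$ has changed by at least $1$ since $e$ was last inserted or reported.
\end{itemize}
Any $T$ toggles report at most $\gamma T$ edges in total, and $\tO(m)$ operations take time $m^{1+o(1)}$.
\end{fact}

\subsection{Setup}

A \emph{body} is a compact convex set $\cQ\subseteq[0,N^{O(1)}]^d$ that contains $N^{-O(1)}\1$ and is down-closed, meaning that $0\le x'\le x\in\cQ$ implies $x'\in\cQ$. The packing body is
\[\cP:=\{x\ge0: P(x)\preceq A\}.\]
A nonsingular integer SDD matrix of order $n$ has smallest eigenvalue $\Omega(n^{-2})$; this is the usual bound for graphs, applied to the double cover of Section~\ref{ssec:graph}. After scaling the variables by a common polynomial factor, we may therefore fix $U=N^{O(1)}$ such that
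\[U^{-1}\1\in\cP\subseteq[0,1]^d\]
and all eigenvalues of $A$ and $C(\1)$ lie in $[U^{-1},U]$. Dividing $x$ by $\mu$ in \eqref{eq:main} shows that
\begin{equation}\label{eq:H}
\mu^\star=\inf_{x\in\cP,\ x>0}\lmax(H(x)),\qquad\text{where } H(x):=B^{1/2}C(x)^{-1}B^{1/2}.
\end{equation}
Every call to a randomized subroutine uses fresh randomness. We make $N^{O(1)}$ calls, and we assume in the proofs that all of them succeed.

\section{Packing Analysis}\label{sec:packing}

This section builds the interface through which the graph algorithm sees the packing constraint.

\begin{definition}
Let $\cQ$ be a body, let $S\subseteq[d]$, and let $b\in\R^S_{>0}$ be budgets. A \emph{$\Lambda$-fair share} is a vector $x\in\cQ$ with support $S$ such that
\[\sum_{i\in S}\frac{b_i}{x_i}\,x^\star_i\le\Lambda\sum_{i\in S}b_i\qquad\text{for all }x^\star\in\cQ .\]
A \emph{$\Lambda$-fair oracle} returns such a vector with high probability in time $\tO(\sum_{i\in S}\nnz(P_i))$.
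\end{definition}

We think of $b_i/x_i$ as a price. The maximizer of $\sum_{i\in S} b_i\log x_i$ is $1$-fair. We can afford a much larger $\Lambda$, but the runtime must scale with $S$ alone.

\subsection{Static fair shares}

We first replace $A^{-1/2}$ by a sparse matrix. The proof is in Appendix~\ref{app:factor}.

\begin{lemma}\label{lem:factor}
In time $\tO(N)$ we can compute, with high probability, a matrix $R$ with $\tO(1)$ nonzero entries per column such that $A^{-1}\preceq R^\top R\preceq\beta A^{-1}$, where $\beta=\tO(1)$.
\end{lemma}

Let $\tilde P_i=RP_iR^\top$, which has $\tO(\nnz(P_i))$ nonzero entries, and let $\tilde P(x)=\sum_ix_i\tilde P_i$. The largest eigenvalue of $\tilde P(x)$ equals that of $P(x)^{1/2}R^\top RP(x)^{1/2}$. Thus for $x\ge0$,
\begin{equation}\label{eq:sandwich}
\tilde P(x)\preceq I\implies x\in\cP\implies\tilde P(x)\preceq\beta I .
\end{equation}
In particular $\lmax(\tilde P_i)\ge1$, because $\cP\subseteq[0,1]^d$.

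\begin{lemma}\label{lem:static}
After $\tO(N)$ preprocessing, $\cP$ has a $\Lambda$-fair oracle with $\Lambda=\tO(1)$.
\end{lemma}
\begin{proof}
Scale the budgets to sum to $1$. Restrict all vectors to $S$, and all matrices to the $n'$ rows and columns used by $\{\tilde P_i\}_{i\in S}$. Put $\lambda=\ln(\beta Un')$ and $K=\ln(n'(4\lambda+5))>1$. Start with every variable active and $x_i=1/(\beta U)$. Repeat the following round until no variable is active.
\begin{enumerate}
\item With $Y=\exp(\tilde P(x))/n'$, compute estimates $g_i$ satisfying $\ip{\tilde P_i}{Y}\le g_i\le2\ip{\tilde P_i}{Y}$.
\item Permanently freeze each active $i$ with $x_ig_i\ge b_i$. Multiply the other active $x_i$ by $1+1/K$.
\end{enumerate}
Since $g_i\ge\Tr(\tilde P_i)/n'\ge1/n'$, a variable is multiplied only while $x_i<n'$. So at most $2K\lambda+1$ rounds change $x$, and there are at most $2K\lambda+2$ rounds.

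We claim that $\Tr\, Y\le4\lambda+5$ throughout, which implies $\tilde P(x)\preceq KI$. Initially $\tilde P(x)\preceq I$ by \eqref{eq:sandwich}, so $\Tr\, Y\le3$. While the claim holds, the increment $X$ to $\tilde P(x)$ satisfies $0\preceq X\preceq I$ and $\ip XY\le\sum_ib_i/K=1/K$. By Fact~\ref{fact:gt}, $\Tr\, Y$ grows by at most $2/K$. The total growth is at most $4\lambda+2$, which proves the claim.

We return $x/K$, which lies in $\cP$ by \eqref{eq:sandwich}. Let $Y_t$ be the matrix in round $t$. A variable frozen in round $t$ has $b_i/x_i\le2\ip{\tilde P_i}{Y_t}$. Hence for $x^\star\in\cP$,
\[\sum_{i\in S}\frac{b_i}{x_i/K}\,x_i^\star\le2K\sum_t\ip{\tilde P(x^\star)}{Y_t}\le2K(2K\lambda+2)\,\beta\,(4\lambda+5)=\tO(1).\]
Each round takes time $\tO(\sum_{i\in S}\nnz(P_i))$, by the estimator following Fact~\ref{fact:jl}.
\end{proof}

\subsection{Fair shares under growing budgets}

Now suppose \emph{requests} $(i,b)$ arrive online, possibly depending on our earlier answers. We require that $1\le b\le N^{O(1)}$ and that each request of a variable at least doubles its previous budget. Let $\hat b_i$ be the budget in the latest request of $i$, or $0$ if there is none. Let $\bar b$ be the final value of $\sum_i\hat b_i$. The next lemma is our substitute for monotone prices.

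\begin{lemma}\label{lem:dynamic}
Let $\cQ$ have a $\Lambda$-fair oracle. For some $\ell=O(\log N)$, we can maintain a vector $x$ in total time $\tO(N)$ so that the following hold.
\begin{enumerate}
\item At all times $x\in\ell\cQ$.
\item Each coordinate $x_i$ changes at most $\ell^2$ times.
\item There is a single vector $\pi\ge0$ such that $\hat b\le\pi x$ at all times, and $\ip\pi{x^\star}\le2\Lambda\ell\bar b$ for all $x^\star\in\cQ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\ell$ so that each variable makes at most $\ell$ requests and there are fewer than $2^\ell$ requests in all. When the $t$-th request arrives, let $2^a$ be the largest power of two dividing $t$. Form a \emph{block} $I$ from the last $2^a$ requests. Declare it live, and retire the blocks it contains. The live blocks then partition the requests so far, and there are at most $\ell$ of them. Each request belongs to at most one block of each size, and hence to at most $\ell$ blocks ever.

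When $I$ is formed, let $b^I_i$ be the latest budget of each variable $i$ appearing in $I$, and compute a $\Lambda$-fair share $x^I$ for these budgets. We maintain $x=\sum_{I\text{ live}}x^I$, which gives the first claim. The coordinate $x_i$ changes only when a block containing $i$ is formed. This happens at most $\ell^2$ times, which gives the second claim and the runtime.

Let $\pi_i=\sum_{I\ni i}b^I_i/x^I_i$, summed over all blocks ever formed. At any time, the latest request of $i$ lies in a live block $I$, so $\hat b_i=b_i^I\le\pi_ix^I_i\le\pi_ix_i$. By the doubling rule, the budgets of all requests sum to at most $2\bar b$. Fairness in each block now gives
\[\ip\pi{x^\star}\le\Lambda\sum_I\sum_{i\in I}b^I_i\le\Lambda\ell\cdot2\bar b.\qedhere\]
\end{proof}

Allocations may drop when blocks merge. This is harmless, because Fact~\ref{fact:toggle} allows capacities to decrease.

\section{Covering Analysis}\label{sec:covering}

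For a body $\cQ$, define the norm $\norm y:=\max_{x\in\cQ}\sqrt{y^\top C(x)y}$ on $\R^{n_c}$, and let $\norm\cdot_*$ be its dual. When $\cQ=\cP$ and $B=rr^\top$, the value of \eqref{eq:main} is $\norm r_*^2$. This section finds a crude dual solution to that problem.

\begin{theorem}[Crude solver]\label{thm:crude}
Let $\cQ$ be a body with a $\Lambda$-fair oracle. Given $r\ne0$, in time $N^{1+o(1)}$ we can find, with high probability, a vector $y\ne0$ such that $\ip ry\ge\norm r_*\norm y/\alpha$, where $\alpha=N^{o(1)}\sqrt\Lambda$.
\end{theorem}

\subsection{Reduction to a graph}\label{ssec:graph}

We use Gremban's double cover \cite{Gremban96}. Create vertices $u^+,u^-$ for each coordinate $u$, and give them demands $\pm r_u/2$. A term of $C_i$ of type \eqref{eq:terms} with coefficient $c$ contributes the following edges to a set $E_i$:
\begin{itemize}
\item for $(y_u-y_v)^2$, the edges $u^+v^+$ and $u^-v^-$, each of conductance $c/2$;
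\item for $(y_u+y_v)^2$, the edges $u^+v^-$ and $u^-v^+$, each of conductance $c/2$;
\item for $y_u^2$, the edge $u^+u^-$ of conductance $c/4$.
\end{itemize}
Lifting $y$ to the potential $\hat y(u^\pm)=\pm y_u$ preserves $\ip ry$ and every energy $\En_i$. Conversely, mapping any potential $\hat y$ to $y_u=(\hat y(u^+)-\hat y(u^-))/2$ preserves the inner product with the demands. It increases no energy, by symmetry and convexity.

The indicator of a connected component has zero energy. It therefore maps to $y=0$, since $C(\1)$ is nonsingular. So the demands sum to zero on each component, and we may identify one vertex from each component to make the graph connected. Finally, replace each edge of conductance $c$ by $t\ge1$ parallel two-edge paths with conductances $2c/t$ and no demand at the midpoints. Extending a potential by averaging preserves each $\En_i$, and restricting one does not increase it.

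It thus suffices to prove Theorem~\ref{thm:crude} on a simple connected graph with $m=\Theta(N)$ edges, partitioned into sets $E_i$, where $\En_i(y)=\sum_{e\in E_i}c_e(\Delta_ey)^2$ and $r\perp\1$.

\subsection{Buying capacity across cuts}

Each edge has a counter $n_e$, and variable $i$ has budget $b_i=\sum_{e\in E_i}n_e$. The vector $x$ is maintained by Lemma~\ref{lem:dynamic}. An edge $e\in E_i$ has capacity
\begin{equation}\label{eq:cap}
u_e=\sqrt{c_e\,x_i\,n_e}.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsf{CrudeSolver}$(r)$}\label{alg:crude}
\begin{algorithmic}[1]
\State Set $n_e\gets1$ for all $e$, and file the request $(i,b_i)$ for all $i$
\State Initialize Fact~\ref{fact:toggle} with demands $r$ and capacities \eqref{eq:cap}
\For{$T=\lfloor m/\gamma\rfloor$ iterations}
\State \textsc{Toggle}, and increment $n_e$ for each reported edge $e$
\State File the request $(i,b_i)$ for each $i$ with $b_i\ge2\hat b_i$
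\State \textsc{Reinsert} each edge whose $n_e$ or $x_i$ has changed, with capacity \eqref{eq:cap}
\EndFor
\State \Return the potential $y$
\end{algorithmic}
\end{algorithm}

At most $\gamma T\le m$ edges are reported, so $\sum_en_e\le2m$ throughout. Let $\pi$ be the vector from Lemma~\ref{lem:dynamic}. Before every toggle we have $b\le2\hat b$, and therefore
\begin{equation}\label{eq:price}
b\le2\pi x,\qquad\text{while}\qquad\max_{x^\star\in\cQ}\ip\pi{x^\star}\le4\Lambda\ell m .
\end{equation}
Taking $x^\star=N^{-O(1)}\1$ shows that $\pi\le N^{O(1)}$, so $x\ge N^{-O(1)}$. The capacities thus lie in the range required by Fact~\ref{fact:toggle}.

\begin{lemma}[Progress bound]\label{lem:gain}
The output satisfies $\ip ry\ge T\norm r_*/(\gamma\sqrt{2m\ell})$.
\end{lemma}
\begin{proof}
For any potential $\psi$, Cauchy--Schwarz and $x\in\ell\cQ$ give
\[\sum_eu_e|\Delta_e\psi|\le\Big(\sum_en_e\Big)^{1/2}\ip{x}{\En(\psi)}^{1/2}\le\sqrt{2m\ell}\,\norm\psi .\]
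So the maximum in Fact~\ref{fact:toggle} is always at least $\norm r_*/\sqrt{2m\ell}$. Each toggle raises $\ip ry$ by at least a $1/\gamma$ fraction of this amount.
\end{proof}

\begin{lemma}[Energy bound]\label{lem:energy}
The output satisfies $\En_i(y)\le32\ell^4\pi_i$ for every $i$.
\end{lemma}
\begin{proof}
Split the toggles into at most $\ell^2$ \emph{epochs} during which $x_i$ is constant. Fix an epoch, and let $y'$ be the change in $y$ during it. Let $n_e$ and $b_i$ denote the values just before its last toggle.

For $e\in E_i$, split the epoch further into \emph{periods} at the reinsertions of $e$. Before the last toggle of a period, $u_e\Delta_ey$ has changed by less than $1$, since otherwise $e$ would already have been reported and reinserted. The last toggle changes it by $u_e|\Delta_e\1_S|/\bar u\le1$. Different periods of the epoch have different counter values, so
\[|\Delta_ey'|\le\sum_{j=1}^{n_e}\frac2{\sqrt{c_ex_ij}}\le4\sqrt{\frac{n_e}{c_ex_i}} .\]
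Summing over $E_i$ and using \eqref{eq:price} gives $\En_i(y')\le16b_i/x_i\le32\pi_i$. The lemma follows from the triangle inequality for $\sqrt{\En_i}$ over the epochs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crude}]
Lemma~\ref{lem:energy} and \eqref{eq:price} give $\norm y^2\le128\Lambda\ell^5m$. With Lemma~\ref{lem:gain}, this proves the guarantee for $\alpha=O(\gamma^2\ell^3\sqrt\Lambda)$. There are at most $m+\ell^2m$ reinsertions, so the runtime follows from Fact~\ref{fact:toggle} and Lemma~\ref{lem:dynamic}.
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

Most of this section is devoted to an average-case version of \eqref{eq:H}. We derive Theorem~\ref{thm:main} from it in Section~\ref{ssec:outer}.

\begin{proposition}\label{prop:trace}
Let $D$ be a matrix with $n_c$ rows that can be applied to a vector in time $\tO(N)\poly(\eps^{-1})$, and let $f(x)=\Tr(D^\top C(x)^{-1}D)$. In time $N^{1+o(1)}\poly(\eps^{-1})$ we can find, with high probability, a vector $x\in\cP$ with entries $\Omega(\eps/U)$ such that $f(x)\le(1+\eps)\inf_{x'\in\cP,\,x'>0}f(x')$.
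\end{proposition}

\subsection{Rounding the packing body}

Put $q=1+\eps/\ln(U/\eps)$ and $\sigma=(q-1)/6$. Define
\[\mathcal W:=\{w\ge0:w^q\in\cP\}\subseteq[0,1]^d,\qquad\chi(w,w'):=\frac{(w-w')^2}{w+w'}\in\R^d_{\ge0},\]
with the convention $0/0=0$.

\begin{lemma}\label{lem:round}
The set $\mathcal W$ is a body with the following properties.
\begin{enumerate}
\item $\cP\subseteq\mathcal W\subseteq(1+3\eps)\cP$.
\item Let $v\ge0$, and let $w\in\mathcal W$ maximize $\ip v\cdot$ over $\mathcal W$ up to additive error $\eta$. Then
\[\ip v{w'-w}+2\sigma\ip v{\chi(w,w')}\le2\eta\qquad\text{for all }w'\in\mathcal W.\]
\item Given $v\ge0$ and $\delta\ge N^{-O(1)}$, we can maximize $\ip v\cdot$ over $\mathcal W$ up to a factor $1-\delta$ in time $\tO(N)\poly(\delta^{-1})$, with high probability.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\mathcal W$ is convex and down-closed because $\cP$ is, and because $t\mapsto t^q$ is convex and increasing. It contains $\cP$ since $x^q\le x$ on $[0,1]^d$. If $w_i\ge\eps/U$, then $w_i\le\exp(\eps)w_i^q$. So every $w\in\mathcal W$ satisfies $w\le\exp(\eps)w^q+(\eps/U)\1\in(1+3\eps)\cP$.

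For the second claim, the vector $((w^q+w'^q)/2)^{1/q}$ lies in $\mathcal W$. By Fact~\ref{fact:bcl} and the bound $\sqrt{1+t}\ge1+t/3$ on $[0,1]$, it dominates $\frac12(w+w')+\sigma\chi(w,w')$. The inner product of the latter vector with $v$ is therefore at most $\ip vw+\eta$. Rearranging gives the claim.

The third claim is a pure packing SDP; see Appendix~\ref{app:packing}.
\end{proof}

\subsection{Descent with the crude solver}

Fix a vector $z$ with entries in $[\eps/U,2]$ and a scalar $\theta\in(0,1]$. Here $z$ is the weight already committed, and $\theta$ is the share of the packing body still available. For matrices $V$ with $n_c$ rows, define
\[\norm V^2:=\max_{w\in\mathcal W}\ip{z+\theta w}{\En(V)} .\]
On vectors this is the norm of Section~\ref{sec:covering}, where $\cQ$ is the down-closure of $z+\theta\mathcal W$. This body has an $\tO(1)$-fair oracle. Indeed, take a fair share $x$ for $\cP$ from Lemma~\ref{lem:static} and return $z+\theta x$ restricted to $S$. Then $(z_i+\theta w_i)/(z_i+\theta x_i)\le1+w_i/x_i$, and every $w\in\mathcal W$ lies in $2\cP$. Theorem~\ref{thm:crude} therefore applies with $\alpha=N^{o(1)}$.

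We say that $w\in\mathcal W$ is \emph{$\delta$-optimal for $V$} if it maximizes $\ip{\En(V)}\cdot$ over $\mathcal W$ up to a factor $1-\delta$.

\begin{lemma}[Smoothness]\label{lem:smooth}
If $w$ is $\delta$-optimal for $V$, then for every $X$,
\[\norm{V+X}^2\le(1+2\delta)\norm V^2+2\ip{C(z+\theta w)V}X+\frac2\sigma\norm X^2 .\]
\end{lemma}
\begin{proof}
Let $w'$ attain the maximum defining $\norm{V+X}$. Put $a=\En(V)$, $c=\En(X)$ and $s_i=\ip{C_iV}X$, so that $|s|\le\sqrt{ac}$. Then
\[\norm{V+X}^2=\ip{z+\theta w'}{a+2s+c}\le\norm V^2+2\ip{z+\theta w}s+\norm X^2+\theta\ip{w'-w}{a+2s}.\]
By the AM--GM inequality, $2(w'-w)s\le2\sigma\chi(w,w')a+(w+w')c/(2\sigma)$ entrywise. By Lemma~\ref{lem:round}(2), the last term of the display is thus at most $2\delta\norm V^2+\norm X^2/\sigma$. Finally, $1+1/\sigma\le2/\sigma$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $\tilde D\in\R^{n_c\times k}$ be given explicitly, let $\tilde\nu=\norm{\tilde D}_*$, and let $\delta\in(0,1)$. In time $N^{1+o(1)}\poly(k,\delta^{-1},\eps^{-1})$ we can find a matrix $V$, and a vector $w$ that is $\delta$-optimal for $V$, such that
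\[\norm V\le3\tilde\nu\qquad\text{and}\qquad\norm{\tilde D-C(z+\theta w)V}_*\le\delta\tilde\nu .\]
\end{lemma}
\begin{proof}
Let $T=\lceil16\alpha^2k^2/(\sigma\delta^2)\rceil$ and $\delta'=1/(18T)\le\delta$. Start from $V_0=0$. In iteration $t=0,\dots,T-1$, compute a $\delta'$-optimal $w_t$ for $V_t$ and the residual $\Gamma_t=\tilde D-C(z+\theta w_t)V_t$.

Run Theorem~\ref{thm:crude} on each nonzero column of $\Gamma_t$. Use Lemma~\ref{lem:round}(3) to scale each output to have norm in $[1/2,1]$. Among the outputs, take the one with the largest inner product with its column. Let $X_t$ contain it in that column, with zeros elsewhere ($X_t=0$ if $\Gamma_t=0$). The norm of a matrix is at least the norm of each of its columns, so $\norm{\Gamma_t}_*$ is at most the sum of the dual norms of the columns of $\Gamma_t$. Hence
\[\norm{X_t}\le1\qquad\text{and}\qquad g_t:=\ip{\Gamma_t}{X_t}\ge\norm{\Gamma_t}_*/(2\alpha k).\]
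Set $V_{t+1}=V_t+(\sigma g_t/2)X_t$. At the end, return the pair $(V_t,w_t)$ with the smallest $g_t$.

Let $\Psi(V)=2\ip{\tilde D}V-\norm V^2$, which is at most $\tilde\nu^2-(\norm V-\tilde\nu)^2$. Lemma~\ref{lem:smooth} gives
\[\Psi(V_{t+1})\ge\Psi(V_t)+\sigma g_t^2/2-2\delta'\norm{V_t}^2 .\]
By induction, $\Psi(V_t)\ge-18\delta't\tilde\nu^2\ge-\tilde\nu^2$, and so $\norm{V_t}\le3\tilde\nu$. Summing over $t$ gives $\sum_t\sigma g_t^2/2\le2\tilde\nu^2$. The returned iterate therefore has $\norm{\Gamma_t}_*\le2\alpha k\cdot2\tilde\nu/\sqrt{\sigma T}\le\delta\tilde\nu$.
\end{proof}

\subsection{From sketches to the full target}

Let $\val(z,\theta)=\min_{w\in\mathcal W}f(z+\theta w)$. The next lemma shows that we can commit to weights computed from a sketch, provided we keep a small share of the packing body in reserve.

\begin{lemma}\label{lem:sketch}
Let $\delta\le1/10$, draw $Q$ as in Fact~\ref{fact:jl}, and let $w$ be returned by Lemma~\ref{lem:descent} on $\tilde D=DQ$. With high probability,
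\[\val(z+\theta w,\eps\theta)\le\Big(1+\frac{26\delta}{\sigma\eps^3}\Big)\val(z,\theta).\]
\end{lemma}
\begin{proof}
Let $w^\star$ attain $\nu^2:=\val(z,\theta)$. Put $x^\star=z+\theta w^\star$ and $V^\star=C(x^\star)^{-1}D$. The gradient of $f$ at $x^\star$ is $-\En(V^\star)$. So $w^\star$ is $0$-optimal for $V^\star$, and $\norm{V^\star}^2=\ip{x^\star}{\En(V^\star)}=\nu^2$.

Let $\tilde V=V^\star Q$ and $a=\En(\tilde V)$. The matrix $V^\star$ does not depend on $Q$, so $a_i\in(1\pm\delta)\En_i(V^\star)$ for all $i$ with high probability. This has three consequences. First, $\norm{\tilde V}\le1.05\nu$. Second, $\tilde D=C(x^\star)\tilde V$, so Cauchy--Schwarz gives $\tilde\nu\le\norm{\tilde V}\le1.05\nu$. Third, $w^\star$ maximizes $\ip a\cdot$ over $\mathcal W$ up to additive error $2\delta\nu^2/\theta$.

\emph{Step 1: $w$ is close to $w^\star$.} Let $V$ be the matrix returned with $w$. Put $c=\En(V)$ and $\Gamma=C(x^\star)\tilde V-C(z+\theta w)V$. Since $\ip{C_i\tilde V}V\le(a_i+c_i)/2$,
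\begin{align*}
\ip\Gamma{\tilde V-V}&=\ip z{\En(\tilde V-V)}+\theta\sum_i\Big(w_i^\star a_i+w_ic_i-(w^\star_i+w_i)\ip{C_i\tilde V}V\Big)\\
&\ge\tfrac\theta2\ip{a-c}{w^\star-w}.
\end{align*}
Lemma~\ref{lem:descent} gives $\norm\Gamma_*\le1.05\delta\nu$ and $\norm V\le3.15\nu$, so $\theta\ip{a-c}{w^\star-w}\le9\delta\nu^2$. Since $w$ is $\delta$-optimal for $V$, we also have $\theta\ip c{w^\star-w}\le\delta\norm V^2\le10\delta\nu^2$. Write $\chi=\chi(w,w^\star)$. Lemma~\ref{lem:round}(2), applied to $a$ and $w^\star$, now yields
\[2\sigma\theta\ip a\chi\le4\delta\nu^2+\theta\ip a{w^\star-w}\le23\delta\nu^2 .\]
As $a\ge0.9\,\En(V^\star)$, we obtain $\theta\ip{\En(V^\star)}\chi\le13\delta\nu^2/\sigma$.

\emph{Step 2: the reserve covers the difference.} Let $x'=z+\theta w+\eps\theta w^\star$, so that $\val(z+\theta w,\eps\theta)\le f(x')$. Using $D=\sum_ix_i^\star C_iV^\star$ and maximizing each summand separately,
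\[f(x')=\max_X\sum_i\Big(2x_i^\star\ip{C_iV^\star}X-x_i'\En_i(X)\Big)\le\sum_i\frac{(x^\star_i)^2}{x_i'}\En_i(V^\star).\]
By Cauchy--Schwarz, $(x_i^\star)^2/x'_i\le z_i+\theta\cdot(w_i^\star)^2/(w_i+\eps w_i^\star)$. If $w_i\ge(1-\eps)w_i^\star$, the last fraction is at most $w_i^\star$. Otherwise $\chi_i\ge\eps^2w_i^\star/2$, and the fraction is at most $w_i^\star/\eps\le2\chi_i/\eps^3$. In both cases $(x_i^\star)^2/x_i'\le x_i^\star+2\theta\chi_i/\eps^3$. Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Let $f^\star$ be the infimum in the statement. Let $J=O(\log N)$ be the least integer with $\eps^J\le\eps^2/U$, and put $\delta=\sigma\eps^4/(26J)$. Start with $z_0=(\eps/U)\1$. Then $\val(z_0,1)\le f^\star$, because $\cP\subseteq\mathcal W$. For $j=0,\dots,J-1$, apply Lemma~\ref{lem:sketch} to $(z_j,\eps^j)$ to obtain $w_j$, and set $z_{j+1}=z_j+\eps^jw_j$. This gives
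\[\val(z_J,\eps^J)\le(1+\eps/J)^Jf^\star\le\exp(\eps)f^\star .\]
Every $w\in\mathcal W$ satisfies $\eps^Jw\le\eps z_J$, so $f(z_J)\le(1+\eps)\val(z_J,\eps^J)$. By Lemma~\ref{lem:round}(1), $z_J$ lies in $(\eps+\frac{1+3\eps}{1-\eps})\cP\subseteq(1+6\eps)\cP$. We return $z_J/(1+6\eps)$, whose value is $(1+O(\eps))f^\star$, and rescale $\eps$ by a constant. Both $\delta^{-1}$ and the sketch size $k$ are $\poly(\eps^{-1},\log N)$, which gives the runtime.
\end{proof}

\subsection{Iteration bound}\label{ssec:outer}

We minimize \eqref{eq:H} by a conditional gradient method on a Schatten norm. Let $p=O(\eps^{-1}\log N)$ be a positive even integer with $n_c^{1/p}\le1+\eps$, and let $\tau=\eps^3/(4p)$.

\begin{algorithm}[ht]
\caption{\textsf{MixedGraphSDP}}\label{alg:main}
\begin{algorithmic}[1]
\State $x\gets U^{-1}\1$
\For{$\lceil2\ln(2U)/(\tau\eps)\rceil$ iterations}
\State Obtain $x'$ from Proposition~\ref{prop:trace} with $D=\big(B\,C(x)^{-1}\big)^{p/2-1}B\,F_{C(x)}$
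\State $x''\gets(1-\eps)x'+\eps x$
\State $x\gets(1-\tau)x+\tau x''$
\EndFor
\State Compute $\mu$ with $\lmax(H(x))\le\mu\le(1+\eps)\lmax(H(x))$
\State \Return $(\mu x,\mu)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Let $h$ and $h_+$ be the values of $\norm{H(x)}_p$ before and after an iteration, and let $\bar\mu=(1+\eps)^2\mu^\star/(1-\eps)$. Then $h_+\le(1+\eps)h$. If $h\ge\bar\mu/(1-\eps)$, then moreover $h_+^2\le(1-\tau\eps)h^2$.
\end{lemma}
\begin{proof}
Write $H=H(x)$ and $H''=H(x'')$. Multiplying out gives $DD^\top=B^{1/2}H^{p-1}B^{1/2}$, so the objective in Proposition~\ref{prop:trace} is $f(\cdot)=\ip{H^{p-1}}{H(\cdot)}$. By \eqref{eq:H} and H\"older's inequality, its infimum is at most $\mu^\star\Tr(H^{p-1})\le(1+\eps)\mu^\star h^{p-1}$.

Since $x''\ge(1-\eps)x'$, it follows that $\ip{H^{p-1}}{H''}\le\bar\mu h^{p-1}$. Since $x''\ge\eps x$, we have $H''\preceq H/\eps$, and hence $\norm{H''-H}_p\le2h/\eps$.

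The inverse is operator convex, so the new value of $H(x)$ is at most $H+\tau(H''-H)$ in the Loewner order. The triangle inequality gives the first claim. Fact~\ref{fact:bcl} gives
\[h_+^2\le h^2\Big(1-2\tau\Big(1-\frac{\bar\mu}h\Big)+\frac{4p\tau^2}{\eps^2}\Big).\]
The last term in parentheses equals $\tau\eps$, which gives the second claim.
\end{proof}

\subsection{Correctness and runtime}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every iterate lies in $\cP$ and has entries $\Omega(\eps/U)$. Initially $h\le2U\mu^\star$, because $\cP\subseteq[0,1]^d$. By Lemma~\ref{lem:outer}, $h$ falls below $\bar\mu/(1-\eps)$ within the allotted iterations. From then on it never exceeds $(1+\eps)\bar\mu/(1-\eps)$. Hence $\mu\le(1+O(\eps))\mu^\star$. The output is feasible, since $x\in\cP$ gives $P(\mu x)\preceq\mu A$, and $H(x)\preceq\mu I$ gives $C(\mu x)\succeq B$.

A product with $D$ costs $O(p)$ SDD solves and products with $B$, so Proposition~\ref{prop:trace} applies. It is called $\tO(\eps^{-5})$ times. We compute $\mu$ by the power method on $F_{C(x)}^\top BF_{C(x)}$, which has the same nonzero eigenvalues as $H(x)$. Rescaling $\eps$ by a constant completes the proof.
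\end{proof}

Sections~\ref{sec:covering} and~\ref{sec:convergence} access $\cP$ only through a fair oracle and Lemma~\ref{lem:round}(3). The theorem therefore holds for any body in $[0,1]^d$ that supports these two operations, whether or not it is defined by a matrix inequality.

\section{Future work}\label{sec:future}

\paragraph{Nearly-linear time.}
The only superpolylogarithmic loss comes from Fact~\ref{fact:toggle}. A version of that data structure with polylogarithmic quality and update time would give a runtime of $\tO(N)\poly(\eps^{-1})$. Our exponent of $\eps^{-1}$ is large, and we have not tried to reduce it.

\paragraph{Parallel depth.}
All of the polynomial depth is in Algorithm~\ref{alg:crude}. It would be useful to know which pairs of packing bodies and covering families admit a crude solver of low depth.

\paragraph{Other covering families.}
Symmetric M-matrices are also named in \cite{JLL+20} as a family with fast linear system solvers. Our proof would extend to them given an analogue of Fact~\ref{fact:toggle} for graphs with gains.

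\appendix

\section{A sparse factor for the packing bound}\label{app:factor}

We prove Lemma~\ref{lem:factor} by cutting the columns of resolvents of $A$ into horizontal slices, and sampling each slice in proportion to its height. The construction is inspired by the localization of electrical flows \cite{SRS18}. It combines count-min sketches \cite{CM05} with the telescoping used in multilevel Monte Carlo \cite{Giles08}.

\paragraph{Reductions.}
Write $A=A_0+A_+$, where $A_+$ holds the positive off-diagonal entries. Put
\[\hat A=\begin{pmatrix}A_0&-A_+\\-A_+&A_0\end{pmatrix}+U^{-1}I,\qquad W=\frac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix}.\]
Then $W^\top\hat A^{-1}W=(A+U^{-1}I)^{-1}$, which is within a factor $2$ of $A^{-1}$. A factor $\hat R$ for $\hat A$ thus gives the factor $\sqrt2\hat RW$ for $A$. After enlarging $U$, we may assume that $A$ is SDD of order $n$, has nonpositive off-diagonal entries, and has its spectrum in $[U^{-1},U]$.

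Let $t$ range over the powers of two in $[U^{-1},2U]$, and let $G_t=(I+tA)^{-1}$. Each eigenvalue $\lambda$ of $A$ has $t\lambda\in[1,2]$ for some such $t$. Therefore
\begin{equation}\label{eq:scales}
\sum_ttG_t^2\succeq\tfrac29A^{-1},\qquad\text{while}\qquad tG_t\preceq A^{-1}\text{ for each }t.
\end{equation}
Fix $t$, and write $M=I+tA$, $G=M^{-1}$ and $s=M\1\ge\1$. The matrix $G$ is entrywise nonnegative, and $G\1\le Gs=\1$. Let $g_c$ be column $c$ of $G$. With $m_{uv}=-M_{uv}\ge0$ for $u\neq v$,
\begin{equation}\label{eq:dirichlet}
\norm f_M^2:=f^\top Mf=\sum_{u<v}m_{uv}(f_u-f_v)^2+\sum_vs_vf_v^2 .
\end{equation}

\begin{lemma}[Noisy truncation]\label{lem:trunc}
Let $\xi$ be the entrywise minimum of finitely many vectors $Gb$ with $b\ge0$, and suppose $\xi\le h\1$. Let $f=\max(g_c+\xi-2h\1,0)$. Then $f$ vanishes wherever $g_c\le h$. Moreover $0\le g_c-f\le2h\1$ and $\norm{g_c-f}_M^2\le6h$.
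\end{lemma}
\begin{proof}
Let $w=2h\1-\xi$, whose entries lie in $[h,2h]$. Then $g_c-f=\min(g_c,w)$, which gives all but the last claim.

For $a>0$, comparing terms in \eqref{eq:dirichlet} gives $\norm{\min(g_c,a\1)}_M^2\le\ip{\min(g_c,a\1)}{Mg_c}\le a$. In particular $\eta=\min(g_c/h,\1)$ satisfies $\norm\eta_M^2\le1/h$.

If $Gb$ attains the minimum defining $\xi$ at $v$, then $(M\xi)_v\ge b_v\ge0$. Thus $Mw\le2hs$. Expanding the quadratic form gives
\[\norm{\eta w}_M^2=\sum_{u<v}m_{uv}w_uw_v(\eta_u-\eta_v)^2+\sum_v\eta_v^2w_v(Mw)_v\le4h^2\norm\eta_M^2\le4h .\]
Checking the cases $g_c\ge h$ and $g_c<h$ at each coordinate shows that $\min(g_c,w)=\min(\min(g_c,2h\1),\eta w)$. By \eqref{eq:dirichlet}, the squared norm of a minimum of two vectors is at most the sum of their squared norms. Here that sum is at most $2h+4h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
We use parameters $J,L=O(\log N)$, fixed below, and heights $h_j=2^{-j}$ for $0\le j\le J$. Let $S_0=[n]$, and obtain $S_j$ by keeping each element of $S_{j-1}$ independently with probability $1/2$. For each $j$, hash $S_j$ uniformly into $4L$ buckets, independently $L$ times. For $c\in S_j$, define
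\[f_{c,j}=\max\Big(\min_{S}G\1_S-2h_j\1,\ 0\Big),\]
where $S$ ranges over the $L$ buckets at level $j$ that contain $c$. We always have $0\le f_{c,j}\le\1$ and $f_{c,0}=0$. Put
\[\psi_{c,j}=f_{c,j}-f_{c,j-1},\qquad Z_t=\sum_{j=1}^J\frac1{h_j}\sum_{c\in S_j}\psi_{c,j}\psi_{c,j}^\top .\]

\emph{The good event.} Call an outcome good if the following hold for all $j$ and $v$.
\begin{enumerate}
\item[(i)] $\sum_{c\in S_j}\min(G_{vc},h_j)\le Lh_j$.
\item[(ii)] Each $c\in S_j$ lies in some level-$j$ bucket $S$ with $\sum_{c'\in S\setminus\{c\}}G_{vc'}\le h_j/2$.
\end{enumerate}
The sum in (i) has independent terms in $[0,h_j]$ and mean at most $h_j$, so (i) fails with probability $2^{-\Omega(L)}$. Given (i), the sum in (ii) with its terms capped at $h_j$ has mean at most $h_j/4$ in each hashing. It is thus at most $h_j/2$ with probability at least $1/2$, and in that case no term is capped. So the outcome is bad with probability at most $\varrho=O(Jn^2)2^{-\Omega(L)}$. The same bound holds conditioned on $c\in S_J$ for any one $c$.

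\emph{Upper bound.} In a good outcome, (ii) shows that Lemma~\ref{lem:trunc} applies to every $f_{c,j}$. Hence $\norm{\psi_{c,j}}_M^2\le2(6h_j+6h_{j-1})=36h_j$, and $\psi_{c,j}$ is supported where $g_c>h_j$. By (i), each $v$ lies in at most $L$ of these supports at level $j$. Each term of \eqref{eq:dirichlet} thus involves at most $2L$ of them, so
\[\Big\lVert\sum_{c\in S_j}a_c\psi_{c,j}\Big\rVert_M^2\le72Lh_j\sum_ca_c^2\qquad\text{for all }a .\]
Equivalently, $\sum_{c\in S_j}\psi_{c,j}\psi_{c,j}^\top\preceq72Lh_jG$. By \eqref{eq:scales}, $tZ_t\preceq72LJA^{-1}$.

\emph{Lower bound.} Let $\E_c$ denote expectation conditioned on $c\in S_J$. The law of $\psi_{c,j}$ is the same under this conditioning as under $c\in S_j$, an event of probability $h_j$. Since $\sum_j\psi_{c,j}=f_{c,J}$, Cauchy--Schwarz gives
\[\E Z_t=\sum_c\sum_j\E_c\,\psi_{c,j}\psi_{c,j}^\top\succeq\frac1J\sum_c\E_c\,f_{c,J}f_{c,J}^\top\succeq\frac1J\Big(G^2-n^2(4h_J+\varrho)I\Big).\]
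The last step uses $0\le g_c-f_{c,J}\le2h_J\1$ in good outcomes. We always have $Z_t\preceq(Jn^2/h_J)I$, so replacing $Z_t$ by $0$ in bad outcomes lowers its mean by at most $(\varrho Jn^2/h_J)I$.

Let $X=\sum_ttZ_t$ after this replacement. Choose $J$, and then $L$, to be sufficiently large multiples of $\log N$. By \eqref{eq:scales},
\[\E X\succeq A^{-1}/(5J)\qquad\text{and}\qquad0\preceq X\preceq O(\log^3N)A^{-1}.\]
By the matrix Chernoff bound \cite{Tropp12}, the average of $O(\log^5N)$ independent copies of $X$ is at least $A^{-1}/(10J)$ with high probability. All outcomes are also good with high probability. Take the rows of $R$ to be the nonzero vectors $\psi_{c,j}$ from all scales and copies, scaled so that $R^\top R$ is $10J$ times this average. Then $\beta=O(\log^4N)$, and each column of $R$ has $\tO(1)$ nonzero entries.

\emph{Runtime.} For each bucket $S$, compute $G\1_S$. For each binary digit of the indices, also compute $G\1_{S'}$, where $S'\subseteq S$ consists of the elements with that digit equal to $1$. This takes $\tO(1)$ SDD solves. Suppose $f_{c,j}$ is nonzero at $v$. Then $G_{vc}>h_j$, so by (ii), $c$ contributes more than two thirds of $(G\1_S)_v$ for some bucket $S$. The digits of $c$ can then be read off by comparing each $(G\1_{S'})_v$ with $(G\1_S)_v/2$. This gives $4L^2$ candidates $c$ for each pair $(v,j)$, and each is evaluated in time $O(L)$.
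\end{proof}

\section{Linear optimization over the rounded body}\label{app:packing}

\begin{proof}[Proof of Lemma~\ref{lem:round}(3)]
It suffices to achieve a factor $1-O(\delta)$ for small $\delta$. Discard the variables with $v_i=0$. The maximum lies between $\ip v\1/U$ and $\ip v\1$.

Let $\omega$ range over the powers of $1+\delta$ in $[\delta/(2U),1]$. For each pair $j=(i,\omega)$, introduce a variable $\xi_j\ge0$ with profit $c_j=v_i\omega$ and matrix
\[Q_j=\big(\omega^qF_A^\top P_iF_A\big)\oplus\big(\1_{\{i\}}\1_{\{i\}}^\top\big).\]
Consider maximizing $\ip c\xi$ subject to $\Phi:=\sum_j\xi_jQ_j\preceq I$, and call the optimum $\textup{OPT}$. A feasible $\xi$ has $\sum_\omega\xi_{i,\omega}\le1$. By Jensen's inequality, $w_i=\sum_\omega\xi_{i,\omega}\omega$ then defines a point of $\mathcal W$ with the same profit. Conversely, round an optimal $w$ down to the grid and drop its entries below $\delta/U$. This loses only a factor $1-O(\delta)$.

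This pure packing SDP can be solved as in \cite{PTZ16,ALO16,JLT20}. Since our matrices are implicit, we recall the argument. Let $n$ be the order of $\Phi$ and let $K=(1+\ln n)/\delta$. Fix a guess $\lambda$ for $\textup{OPT}$, and start with $\xi=N^{-O(1)}\1$ small enough that $\Phi\preceq I$. In each round, estimate
\[g_j=\ip{Q_j}{\exp(\Phi)}/\Tr\exp(\Phi)\]
within a factor $1\pm\delta$. Multiply $\xi_j$ by $1+\delta/K$ if its estimate is at most $(1+3\delta)c_j/\lambda$. Stop when $\ip c\xi\ge\lambda K/2$.

While $\Phi\preceq KI$, each increment to $\Phi$ is at most $\delta I$, so Fact~\ref{fact:gt} preserves the invariant
\[\lmax(\Phi)\le\ln\Tr\exp(\Phi)\le\delta K+(1+O(\delta))\ip c\xi/\lambda .\]
This in turn keeps $\Phi\preceq KI$ until we stop. At that point, dividing $\xi$ by the right-hand side gives a feasible point of profit $(1-O(\delta))\lambda$.

Suppose $\lambda\le\textup{OPT}$, and let $\xi^\star$ be optimal. In every round $\ip{\xi^\star}g\le1\le\ip{\xi^\star}c/\lambda$. So over any $T$ rounds, some $j$ has average $g_j$ at most $c_j/\lambda$. By Markov's inequality, $\xi_j$ is multiplied in at least $\delta T/2$ of these rounds. Since $\xi_j\le\lmax(\Phi)\le K$, we stop within $O(K\delta^{-2}\log N)$ rounds.

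We run this many rounds for each of $O(\delta^{-1}\log N)$ geometrically spaced guesses, and keep the best feasible point found. A product with $\Phi$ costs $\tO(N/\delta)$. So does evaluating the quadratic forms of all the $Q_j$ on one vector. The estimator following Fact~\ref{fact:jl} therefore gives total time $\tO(N)\poly(\delta^{-1})$.
\end{proof}

\end{document}
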